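# Halving Lines and Conditional Lower Bounds for Orthogonal $L_1$ Linear Approximation of Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finding a line that minimizes the unweighted sum of orthogonal distances to $n$ points in the plane. The known exact algorithms inspect every halving line, while the known lower bound is $\Omega(n\log n)$. A reduction is presented that turns point sets with many halving lines into hard inputs. It shows that an $n\,2^{o(\sqrt{\log n})}$-time algorithm for $O(\log n)$-bit integer coordinates would beat exhaustive search by a superpolylogarithmic factor in detecting simplices in hypergraphs and arithmetic progressions in subsets of an interval. A deterministic $n(\log n)^{O(1)}$-time algorithm would also give a function in $\mathrm{E}^{\mathrm{NP}}$ whose number-on-forehead communication complexity with $N^{1/4}$ players is $\Omega(N^{1/4})$ for infinitely many input lengths $N$. Unconditionally, the objective function has $n\,2^{\Omega(\sqrt{\log n})}$ separate local minima on some inputs, for infinitely many $n$.

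## 1. Introduction

A line fitted to data by minimizing a sum of distances is less sensitive to outliers than a least squares line. With vertical distances the objective function is convex and can be minimized in linear time [13]. With orthogonal distances the optimal line is the median line of location theory, and convexity is lost. This paper is concerned with the second case.

**Problem 1.1. The Unweighted Orthogonal $L_1$ Problem.** *Given $n$ points $(x_i,y_i)$, find a line that minimizes the sum of the Euclidean distances to the points. For the line $y=ax+b$ this sum is*
$$D_o(a,b)=\sum_{i=1}^n\frac{|y_i-ax_i-b|}{\sqrt{a^2+1}} .$$

Some optimal line passes through two of the points and has at most half of the points on either side [15]. Let $H(n)$ be the maximum number of halving lines of $n$ points in general position. Yamamoto, Kato, Imai and Imai [21] solve the problem in $O(H(n)\log^2n)$ time by sweeping the median belt of the dual arrangement. They also prove an $\Omega(n\log n)$ lower bound for algebraic computation trees. They point out that their algorithm searches all candidates and ask for a better one.

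Later improvements have come mainly from bounds on $H(n)$. It is $O(n^{4/3})$ [8], and a recent preprint lowers the exponent slightly [17]. Tóth [19] and Nivasch [16] show that $H(n)\ge n\,2^{\Omega(\sqrt{\log n})}$. A $(1+\varepsilon)$-approximate line can be found in linear time for fixed $\varepsilon$ [12].

No lower bound above $n\log n$, even a conditional one, appears to be known for Problem 1.1. A large number of candidates does not by itself give one, since the vertical problem has the same candidates.

This paper shows that, in the orthogonal problem, the halving lines can be made to carry independent computations. Given $m$ points with $h$ halving lines, an exhaustive search over $X$ cases of a suitable kind is encoded in $O(Xm/h)$ points (**Theorems 3.1** and **3.3**). There are three consequences.

1. For infinitely many $n$, there are $n$ points for which a sublevel set of $D_o$ has $n\,2^{\Omega(\sqrt{\log n})}$ components, each containing a local minimum (**Theorem 3.2**).
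2. Suppose the problem can be solved in $n\,2^{o(\sqrt{\log n})}$ time for $O(\log n)$-bit integer coordinates. Then for every fixed $k\ge3$, a clique on $k$ vertices in a $(k-1)$-uniform hypergraph on $q$ vertices can be detected in time $q^k/2^{\Omega(\sqrt{\log q})}$. A similar saving holds for arithmetic progressions (**Theorem 3.4**).
3. Suppose such inputs can be solved deterministically in $O(n\,2^{(\log n)^\gamma})$ time for some $\gamma<1/2$. Then a function in $\mathrm E^{\mathrm{NP}}$ needs polynomially many bits of number-on-forehead communication with polynomially many players, for infinitely many input lengths (**Theorem 3.5**).

Clique detection in hypergraphs is a standard source of hardness [14]. For $k\ge4$ the only savings known to the author are polylogarithmic [1]. Progression detection has been proposed as a basis for geometric lower bounds [10], now that the 3SUM hypothesis has been refuted [4]. The classical communication bounds [5] become trivial at about $\log N$ players, and the author knows of no polynomial bound beyond that point for a function in $\mathrm E^{\mathrm{NP}}$.

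The second and third results are conditional evidence, in the manner of [2], that the $\Omega(n\log n)$ bound cannot be attained. They are not unconditional time bounds. The second concerns savings smaller than any power, so ruling these out is a stronger assumption than the usual hypotheses about exponents. This is to be expected: if $H(n)=n^{1+o(1)}$, as conjectured in [9], then Problem 1.1 takes $n^{1+o(1)}$ time.

The reduction combines two existing constructions. One is the recursion of Tóth and Nivasch. The other is Welzl's weighted median belt with quadratically many vertices, reported in [21]. Weights can be simulated by repeating points, but for a single belt this costs as much as it gains. Here each repeated line is shared among many belts, one at each halving line through the corresponding point.

## 2. Preliminaries

The point $(x,y)$ is mapped to the line $b=y-xa$ of the $(a,b)$-plane. For a multiset $\mathcal L$ of such lines, put
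$$F(a,b)=\sum_{\ell\in\mathcal L}|\ell(a)-b|,\qquad f(a)=\min_bF(a,b).$$
Thus $D_o=F/\sqrt{a^2+1}$. The *excess* of a multiset of lines at a point is the number of lines strictly above the point minus the number strictly below it. The following elementary properties of medians are used.

**Lemma 2.1.**

*(i) The function $f$ is convex, and the $\lceil|\mathcal L|/2\rceil$-th smallest value $\mu(a)$ among the $\ell(a)$ minimizes $F(a,\cdot)$. If all slopes have absolute value at most $V_0$, then $\mu$ is $V_0$-Lipschitz and $f$ is $|\mathcal L|V_0$-Lipschitz.*

*(ii) If the number of lines through $(a,b)$ is greater than the absolute value of the excess there, then $b$ is the only minimizer of $F(a,\cdot)$.*

*(iii) For two lines, $|\ell(a)-b|+|\ell'(a)-b|\ge|\ell(a)-\ell'(a)|$, with equality when $b$ lies between $\ell(a)$ and $\ell'(a)$.*

Logarithms are to base 2. Running times refer to the word RAM unless the real RAM is named. An *integer input* consists of $n$ distinct points with integer coordinates of $O(\log n)$ bits, where the implied constant is absolute.

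The reductions only need to compare the optimal value with a threshold. Given an optimal line through two input points, this takes linear time. Vertical lines are limits of nonvertical ones, so lower bounds on $D_o$ apply to them as well.

## 3. Orthogonal $L_1$ Problem

First, the arrangements that carry the reduction are defined and constructed. Second, an auxiliary search problem is expressed by sums of absolute values. Third, many instances of that problem are encoded in one point set. Finally, the consequences for exhaustive search and for communication complexity are derived.

### 3.1. Frames

A *frame* is a multiset of $m$ lines together with $h$ points, called its *vertices*, with the following properties.

* **(F1)** Each vertex $v$ lies on exactly two of the lines, these have different slopes, and the excess at $v$ is zero.
* **(F2)** The *axis* of $v$, which is the line through $v$ with the mean of these two slopes, contains no other vertex.

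Write $2\delta_v>0$ for the difference of the two slopes, and call $\kappa=h/m$ the *density* of the frame. By Lemma 2.1(ii), the vertices have distinct abscissas.

A set of $m$ points in general position with $h$ halving lines, $m$ even, is dual to a frame after a small generic perturbation. Indeed, (F2) then says that no halving line contains the midpoint of another halving pair.

The frame has *size* $U$, an integer at least 2, if two conditions hold. All coefficients and vertex coordinates are at most $U$ in absolute value. Also, each of the following is at least $1/U$: every $\delta_v$, the horizontal distance between two vertices, and the vertical distance from a vertex to a frame line or axis not through it.

The next lemma is a dual version of the Tóth–Nivasch construction [19, 16]. It is proved here because small integer coordinates are needed.

**Lemma 3.1.** *For every $d\ge1$ there is a frame with $h=(2^{d+2}+2)^d\le2^{d(d+3)}$ vertices, density at least $2^d/3$ and size $h^{O(1)}$. Its coefficients and vertices are integral, every $\delta_v$ equals 1, and it can be computed in $h^{O(1)}$ time.*

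*Proof.* Put $G=2^{d+1}+1$. Frames are built in stages $i=0,\dots,d$. At stage $i$ all data are integral, all slopes lie in $[0,2^{d+1}]$, every $\delta_v$ equals $\delta=2^{d-i}$, and there is an integer $I_i\le0$ with the following property.

$(*)$ Draw through each vertex one line, with any integer slope strictly between the two slopes at that vertex. Then at every vertex $v$, the lines drawn through the other vertices miss $v$ and have excess $I_i$.

Property $(*)$ implies (F2). Stage 0 has two lines through the origin, of slopes $0$ and $2^{d+1}$, and $I_0=0$.

To pass from a stage with $m_i$ lines and $h_i$ vertices to the next, multiply both coordinates by $64\cdot4^d$. Replace each line by its $G$ vertical translates by $4\delta j$, $|j|\le2^d$. For each vertex $v$, add its axis raised by $\delta$.

Measure the abscissa $\xi$ from $v$, and measure heights from the axis of $v$. The translates of the two lines through $v$ have heights $4\delta j\mp\delta\xi$. The falling ones meet the raised axis at $\xi=4j-1$ and the rising ones at $\xi=4j+1$, for $|j|\le2^d$. These $2G$ points are the new vertices that replace $v$. Finally, add $1-I_i\le h_i$ horizontal lines above all new vertices.

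Consider the vertical distance between an old vertex and a line with slope in $[0,2^{d+1}]$. It changes by at most $11\cdot4^d$ when the vertex is replaced by one of its new vertices. The same bound holds when the line is translated as above, or is moved from an old vertex to one of its new vertices. After the scaling, every nonzero distance between an integral line and an old vertex is at least $64\cdot4^d$. Hence all such above-below relations are preserved.

At a new vertex of $v$, the $2G$ translates are symmetric about the axis. The one through the new vertex is the unique lowest translate above the axis, and none lies on the axis. Their excess is therefore $-1$. The translates of the other old lines have excess 0, the other raised axes have excess $I_i$, and the new horizontal lines have excess $1-I_i$. The total is 0, which proves (F1).

To check $(*)$, draw lines through the new vertices. Those that come from old vertices other than $v$ can be divided into $2G$ families, each containing one line from every such old vertex. By $(*)$ at stage $i$, each family has excess $I_i$ at a new vertex of $v$.

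The lines drawn through the new vertices of $v$ itself alternately fall and rise relative to the raised axis, beginning with a falling line and ending with a rising one. At any one of these vertices the remaining $2G-1$ lines therefore have excess $-1$. Thus $(*)$ holds with $I_{i+1}=2GI_i-1$.

Now $h_{i+1}=2Gh_i$ and $m_{i+1}\le Gm_i+2h_i$, so
$$\frac{m_{i+1}}{h_{i+1}}\le\frac{m_i}{2h_i}+\frac1G,\qquad \frac{m_d}{h_d}\le\frac2{2^d}+\frac2G\le\frac3{2^d}.$$
All coordinates are $2^{O(d^2)}=h^{O(1)}$. ∎

### 3.2. The Comb Problem

**Problem 3.1. The Comb Problem with Parameters $(k,r,\lambda)$.** *Let $r\le\lambda$. Given integers $u_1,\dots,u_k$ with $|u_j|r\le\lambda$ and sets $A_1,\dots,A_k\subseteq\{-\lambda,\dots,\lambda\}$, decide whether there are integers $s,t$ with $0\le s<r$ such that $t-u_js\in A_j$ for all $j$.*

Let $\varphi_j$ be the piecewise linear interpolant of $2y^2$ at the nodes $A_j\cup\{\pm4\lambda\}$. For $x\in A_j$, let $x^-$ and $x^+$ be the neighboring nodes. The slope of $\varphi_j$ increases at $x$ by $2(x^+-x^-)$. Hence, on $[-4\lambda,4\lambda]$,
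$$\varphi_j(y)=\sum_{x\in A_j}(x^+-x^-)\,|y-x|+\text{an affine function}.$$
The coefficients $x^+-x^-$ are positive integers with sum at most $16\lambda$.

For an integer $0\le s<r$ and a real number $|\tau|\le2\lambda$, define
$$E_s(\tau)=\sum_{j=1}^k\Big(\varphi_j(\tau-u_js)-2(\tau-u_js)^2\Big).$$
Then
$$E_s(\tau)=\sum_{j}\sum_{x\in A_j}(x^+-x^-)\,|\tau-u_js-x|-2k\tau^2+\psi_s(\tau), \tag{1}$$
where $\psi_s$ is affine with integer coefficients of size $O(k\lambda^2)$.

**Lemma 3.2.** *If $(s,t)$ is a solution, then $|t|\le2\lambda$ and $E_s(t)=0$. If $E_s(\tau)<1/2$, then there is a solution $(s,t)$ with $|t-\tau|<1/2$.*

*Proof.* The first claim is immediate. Between consecutive nodes $x<x'$,
$$\varphi_j(y)-2y^2=2(y-x)(x'-y).$$
This is at least the distance from $y$ to the nearer node, because $x'-x\ge1$. If $E_s(\tau)<1/2$, every $\tau-u_js$ is therefore at distance less than $1/2$ from a node. That node belongs to $A_j$, since $|\tau-u_js|\le3\lambda$. The integer $t$ nearest to $\tau$ then gives a solution. ∎

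### 3.3. The Reduction

Fix a frame with $m$ lines, $h$ vertices and size $U$. Assign to each vertex an instance of Problem 3.1 with parameters $(k,r,\lambda)$, where $r\ge h^2$. The aim is a point set whose optimal value is below a threshold exactly when one of these instances has a solution.

Put $P=Umk\lambda$, $L=16k\lambda$ and $W=L+2$. Four further parameters $S$, $1/\varepsilon$, $c$, $Z$ are used. Each is a power of $P$ with an absolute constant exponent. They are chosen in this order, each sufficiently large compared with the earlier ones. For a vertex $v$ put
$$\eta_v=2k\delta_v^2/c .$$
The subscript is dropped when $v$ is fixed.

**Step 1: heavy lines.** Replace each frame line by its vertical translates by $\varepsilon i$, $|i|\le r$, and take $W$ copies of each translate.

Fix a vertex $v=(a_v,b_v)$ and measure heights from its axis. The two frame lines through $v$ give heavy lines of heights
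$$\ell_i^{\pm}(a)=\varepsilon i\pm\delta(a-a_v).$$
With $\sigma(a)=\delta(a-a_v)/\varepsilon+1/4$, one has $\ell_s^-(a)=\varepsilon/4+\varepsilon(s-\sigma(a))$.

**Step 2: light lines.** For every $j$ and every $x\in A_j$ in the instance at $v$, add $x^+-x^-$ copies of the line of height
$$\varepsilon/4+\eta\,\big(x+u_j\sigma(a)\big).$$
There are at most $L$ light lines for each vertex.

**Step 3: balancing lines.** Consider the two lines of slopes $\pm S$ through $(a_v,b_v+1)$. They have excess 2 at $v$. For large $S$, they pass on opposite sides of every other vertex, at vertical distance at least 1. The corresponding pair through $(a_v,b_v-1)$ has excess $-2$ at $v$ and excess 0 at the other vertices.

Count each light line of another vertex as lying on the same side of $v$ as its axis, which is well defined by (F2). Add copies of one of the two pairs until they and these light lines together have excess $W$ or $W+1$ at $v$. Doing this for every vertex uses $O(h^2L)$ lines.

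Let $f$ and $\mu$ be the functions of Section 2 for the lines of Steps 1–3. For $0\le s<r$, the *window* $(v,s)$ is the interval of abscissas $a$ given by
$$\sigma(a)=s-\eta\tau/\varepsilon,\qquad|\tau|\le2\lambda .$$
If $a_0$ is its center, then $a-a_0=-\eta\tau/\delta$, and so
$$c(a-a_0)^2=2k\eta\tau^2. \tag{2}$$
For large $1/\varepsilon$ and $c$, any two windows are at distance at least $\Gamma=\varepsilon/(2U)$.

**Lemma 3.3.** *On the window $(v,s)$, the graph of $\mu$ is the heavy line $\ell_s^-$, and*
$$f(a)=\beta(a)+c(a-a_0)^2+\eta E_s(\tau)+e(a),\qquad|e(a)|\le\eta/8 .$$
*Here $\beta$ is an affine function depending on the window. Its slope and its values on the window are $P^{O(1)}$, with a bound independent of $c$.*

*Proof.* Over the window, the point of $\ell_s^-$ lies within $\varepsilon P^{O(1)}$ of $v$. Every heavy line is within $\varepsilon r$ of its frame line. For large $c$, every light line is within $\varepsilon$ of its axis throughout $|a|\le U+1$.

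Since $\varepsilon$ is small compared with $1/S$ and $1/P$, the above-below relations at $v$ carry over to this point. The heavy lines whose frame lines miss $v$ have excess 0 there, by (F1). The balancing lines and the light lines of the other vertices have excess $W$ or $W+1$.

The point has height $y=\varepsilon/4+\eta\tau\in(0,\varepsilon/2)$. The heights $\ell_i^-(a)$ are congruent to $y$ modulo $\varepsilon$, and $\ell^+_{-i}=-\ell_i^-$. Hence $\ell_s^-$ is the lowest of the $2r+1$ lines $\ell_i^\pm$ above the axis, and the other $2r+1$ lie below the axis. With multiplicity, these lines have excess $-W$.

Including the light lines of $v$, the total excess has absolute value at most $L+1<W$. At least $W$ lines pass through the point, so Lemma 2.1(ii) proves the first claim.

All lines except the light lines of $v$ keep their position relative to $\ell_s^-$ on the window. They contribute an affine function $\alpha(a)$ to $f(a)$. A light line of $v$ differs from $\ell_s^-$ by
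$$\eta(x+u_js-\tau)-\eta^2u_j\tau/\varepsilon .$$
The last terms contribute at most $2L\lambda^2\eta^2/\varepsilon\le\eta/8$ in total. The formula now follows from (1) and (2), with $\beta=\alpha-\eta\psi_s(\tau)$. The slope of $\eta\psi_s(\tau)$ as a function of $a$ is $-\delta\psi_s'$, which gives the bounds on $\beta$. ∎

Fix $V=P^{O(1)}$, independent of $c$, that bounds the absolute slopes of $f$, of every $\beta$ and of all lines so far. Let it also bound $|a|$, $|\mu(a)|$ and $|\beta(a)|+2$ on the windows.

**Step 4: aligning the windows.** On each window define the affine function
$$g(a)=ca^2-c(a-a_0)^2-\beta(a)-\eta/4 .$$
Extend $g$ by linear interpolation between consecutive windows. Give it slope $-3cZ$ before the first window and slope $3cZ$ after the last. By Lemma 3.3, on each window,
$$\big|\,f(a)+g(a)-ca^2-\eta\,(E_s(\tau)-\tfrac14)\,\big|\le\eta/8. \tag{3}$$

For large $c$, one has $|g(a)-ca^2|\le V$ on the windows. The slope of $g$ is therefore within $2V/\Gamma$ of $c(z+z')$ on a gap $[z,z']$ between windows. On a window it is within $V$ of $2ca_0$. At both ends of a gap, the slope thus increases by at least
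$$c\Gamma-V-2V/\Gamma\ge4V .$$
For large $Z$, it also increases by at least $4V$ at the two outermost endpoints.

Let $J_z$ be the increase of slope at a window endpoint $z$. The two extreme slopes of $g$ are opposite, so
$$g(a)=g_0+\sum_z\tfrac12J_z\,|a-z| .$$
Here $g_0$ is the mean of the intercepts of the two unbounded pieces, and $|g_0|\le3cZV+cV^2+V$.

For each $z$, add the two lines through $(z,\mu(z))$ with slopes $\pm J_z/4$. Since $J_z/4\ge V$, the whole graph of $\mu$ lies between them. Put $Y=2cZ^2$ and add the two horizontal lines $b=\pm(Y+g_0)/2$. For large $Z$, the graph of $\mu$ lies between these over all windows.

Let $F^*$ be the sum of vertical distances for all lines of Steps 1–4. By Lemma 2.1(iii),
$$\min_bF^*(a,b)\ge f(a)+g(a)+Y,\quad\text{with equality on the windows.} \tag{4}$$

**Step 5: the points.** For each line $b=y-xa$, take the point $(Zx,y)$. For these points,
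$$D_o(a/Z,b)=F^*(a,b)\big/\sqrt{1+a^2/Z^2}.$$
The divisor supplies the parabola in (3), because
$$Y+ca^2-\frac{ca^4}{4Z^2}\ \le\ Y\sqrt{1+a^2/Z^2}\ \le\ Y+ca^2. \tag{5}$$
Choose $Z$ so large that $ca^4/(4Z^2)\le\eta/16$ and $\sqrt{1+a^2/Z^2}\le2$ on every window.

**Lemma 3.4.** *Let $a$ lie in the window $(v,s)$, with parameter $\tau$.*

*(i) If $E_s(\tau)=0$, then $\min_bD_o(a/Z,b)\le Y-\eta/32$.*

*(ii) If $E_s(\tau)\ge1/2$, then $\min_bD_o(a/Z,b)\ge Y+\eta/16$.*

*Moreover, if none of the $h$ instances has a solution, then $D_o\ge Y$ everywhere.*

*Proof.* Parts (i) and (ii) follow from (3), (4) and (5).

Suppose that there is no solution. By Lemma 3.2 and (3), $f+g-ca^2$ is positive on all windows. Consider a gap $[z,z']$. Since $f$ is $V$-Lipschitz, it lies below its chord by at most $2V(a-z)(z'-a)/\Gamma$. The function $-ca^2$ lies above its chord by exactly $c(a-z)(z'-a)$, and $g$ is affine there. As $c\Gamma\ge2V$, the function $f+g-ca^2$ is at least its chord, and hence positive.

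By (5), $f+g+Y\ge Y\sqrt{1+a^2/Z^2}$ from the first window to the last. Moving outward from this range, the left side grows at rate at least $3cZ-V$. The right side changes at rate at most $Y/Z=2cZ$. The inequality therefore holds for all $a$, and (4) completes the proof. ∎

Step 1 produces $\Theta(mkr\lambda)$ points. The other steps produce $O(h^2L+hr)$, which is $O(kr\lambda)$ because $h^2\le r\le\lambda$. Thus $n=\Theta(mkr\lambda)$.

The only computation that needs comment is that of the functions $\beta$. For one vertex, the signed sum of the lines other than its own light lines is computed at the first window in $O(mr+hL)$ operations, treating copies together. From one window to the next, only $O(1)$ distinct heavy lines change position, so the sum is updated in constant time, as in the sweep of [21]. Each $\psi_s$ takes $O(k)$ operations once the $\varphi_j$ are known. The total is $O(hmr+h^2L+hrk)=O(n)$.

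For the frames of Lemma 3.1, all lines of Steps 1–3 have a common denominator of size $P^{O(1)}=n^{O(1)}$. Every other number is obtained from their coefficients and the above sums by $O(1)$ operations. All numbers are therefore rationals of $O(\log n)$ bits.

The gap in Lemma 3.4 is at least $n^{-O(1)}$ for these frames. Multiply all coordinates by a large fixed power of $n$. Then move the $i$-th point to a nearest integer point whose abscissa is congruent to $i$ modulo $n$. The points become distinct, and the objective value of any line changes by at most $n(n+1)$, which is negligible compared with the scaled gap. For a general frame, a sufficiently small perturbation makes the points distinct. Placing a threshold in the middle of the gap gives the following result.

**Theorem 3.1.** *Let a frame with $m$ lines and $h$ vertices be given together with its size. From $h$ instances of the comb problem with parameters $(k,r,\lambda)$, $r\ge h^2$, one can construct $n=\Theta(mkr\lambda)$ distinct points and a threshold such that the optimal value of the unweighted orthogonal $L_1$ problem is below the threshold if and only if some instance has a solution. The construction takes $O(n)$ time on a real RAM. For the frames of Lemma 3.1, it produces an integer input in $O(n)$ time on a word RAM.*

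For a first application, take a frame from Lemma 3.1. At every vertex let $k=1$, $u_1=0$, $r=\lambda=h^2$ and $A_1=\{-\lambda,\dots,\lambda\}$.

In each window, Lemma 3.4(i) applies at every integer $|\tau|\le\lambda$. By Lemma 3.2, part (ii) applies at the neighboring half-integers. This gives $hr(2\lambda+1)=\Omega(n\kappa)$ vertical strips of the $(a,b)$-plane with disjoint interiors. In each strip, $D_o$ is above the threshold on the boundary and attains an interior minimum below the threshold. Since $\kappa\ge2^d/3$ and $\log n=O(d^2)$, the next result follows.

**Theorem 3.2.** *For infinitely many $n$ there is an integer input for which a sublevel set of $D_o$ has $n\,2^{\Omega(\sqrt{\log n})}$ connected components, each containing a local minimum.*

### 3.4. Conditional Lower Bounds

For $x=(x_1,\dots,x_k)$, let $x_{-j}$ denote $x$ with the $j$-th entry omitted.

**Problem 3.2. The $k$-Simplex Problem.** *Let $k\ge3$. Given sets $R_1,\dots,R_k\subseteq\{0,\dots,q-1\}^{k-1}$ as tables, decide whether some $x\in\{0,\dots,q-1\}^k$ satisfies $x_{-j}\in R_j$ for all $j$.*

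Taking every $R_j$ to be the adjacency table of a $(k-1)$-uniform hypergraph gives clique detection. The next lemma uses the familiar correspondence between simplices and corners [7, 18], with the digits packed tightly so that $k$ may grow.

**Lemma 3.5.** *Let $q\ge k$ and $r=\lfloor q/k\rfloor$. In $k^{O(1)}q^{k-1}$ time, a $k$-simplex instance can be transformed into at most $3k^2$ comb instances with parameters $(k,r,\lambda)$, $\lambda\le3q^{k-1}$. It has a solution if and only if one of them does.*

*Proof.* Put $\rho=q+r$ and $\lambda=\rho^{k-1}\le3q^{k-1}$. Let $u_j=\rho^{j-1}$ for $j<k$, and $u_k=0$. There is one comb instance for every multiple $s_0$ of $r$ in $[0,k(q-1)]$. Its set $A_j$ consists of the numbers
$$\sum_{i\ne j}u_ix_i+u_j\Big(s_0-\sum_{i\ne j}x_i\Big)\quad\text{with}\quad x_{-j}\in R_j,\quad-r<s_0-\sum_{i\ne j}x_i<q .$$
These have absolute value less than $\lambda$.

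If $x$ solves the simplex instance, write $\sum_ix_i=s_0+s$ with $0\le s<r$, and put $t=\sum_iu_ix_i$. Then $t-u_js\in A_j$ for all $j$.

Conversely, let $(s,t)$ solve a comb instance. The condition for $j=k$ gives $t=\sum_{i<k}u_ix_i$ with $x_{-k}\in R_k$. Define $x_k=s_0+s-\sum_{i<k}x_i$. For each $j<k$ there is $x'_{-j}\in R_j$ such that
$$t=\sum_{i<k}u_ix'_i,\qquad\text{where } x'_j:=s_0+s-\sum_{i\ne j}x'_i\in(-r,\,q+r).$$
For $i<k$, the digits $x_i$ and $x'_i$ differ by less than $\rho$. The two expansions of $t$ in base $\rho$ therefore coincide. Both $x$ and $x'$ have sum $s_0+s$, so also $x'_k=x_k$. Hence $x_{-j}\in R_j$ for all $j$. ∎

Apply Lemma 3.5 to $B$ simplex instances. Divide the resulting comb instances into groups of $h$, repeating one of them to fill the last group. Theorem 3.1 then gives the following.

**Lemma 3.6.** *Let a frame with $m$ lines, $h$ vertices and density $\kappa$ be given, and let $B\ge h$ and $q\ge kh^2$. Whether one of $B$ given $k$-simplex instances has a solution is determined by $O(k^2B/h)$ instances of Problem 1.1, each with $O(mq^k)$ points. These are constructed in $k^{O(1)}Bq^k/\kappa$ time, in the models of Theorem 3.1.*

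For a single instance with fixed $k$, divide the range of each variable into $\lceil h^{1/k}\rceil$ parts, padded to equal length. This gives $B$ smaller instances, where $h\le B\le2^kh$. If $q\ge kh^3$, their ranges have length at least $kh^2$, and Lemma 3.6 applies.

**Theorem 3.3.** *Fix $k\ge3$. Given a frame with $h$ vertices and density $\kappa$, together with its size, a $k$-simplex instance with $q\ge kh^3$ reduces to $O(1)$ instances of Problem 1.1 with $O(q^k/\kappa)$ points each. The reduction takes $O(q^k/\kappa)$ time, in the models of Theorem 3.1.*

Thus an algorithm that spends $\phi\ge1$ operations per point decides the simplex instance in $O(q^k\phi/\kappa)$ time. On a real RAM supplied with an extremal frame, one may take $\kappa=H(m)/m$ with $m=\Theta(q^{1/6})$. Any saving below $H(m)/m$ operations per point is then an equal saving over exhaustive search. The sweep of [21] spends $O((H(n)/n)\log^2n)$ operations per point. The two bounds involve the same function, at polynomially related arguments $m$ and $n$.

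**Theorem 3.4.** *Suppose Problem 1.1 can be solved on integer inputs in $n\,2^{o(\sqrt{\log n})}$ time. Then:*

*(i) for every fixed $k\ge3$, the $k$-simplex problem can be solved in time $q^k/2^{\Omega(\sqrt{\log q})}$;*

*(ii) given $A\subseteq\{1,\dots,M\}$ and $3\le k\le\log M$, whether $A$ contains a nonconstant $k$-term arithmetic progression can be decided in time $M^2/2^{\Omega(\sqrt{\log M})}$.*

*Proof.* For (i), use Lemma 3.1 with $d$ a small constant multiple of $\sqrt{\log q}$. Then $kh^3\le q$ for large $q$, the frame is computed in $O(q)$ time, and $\kappa=2^{\Omega(\sqrt{\log q})}$. Apply Theorem 3.3.

For (ii), put $r=\lceil\sqrt M\,\rceil$, $\lambda=kr$ and $u_j=-(j-1)$. For all $s_0,t_0\in\{1,r+1,\dots,(r-1)r+1\}$, form the comb instance
$$A_j=\{x\in\{0,\dots,\lambda\}:\ t_0+(j-1)s_0+x\in A\}.$$
A solution $(s,t)$ gives a progression with first term $t_0+t$ and difference $s_0+s\ge1$. Every increasing $k$-term progression in $A$ arises in this way.

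Take $d$ to be a small constant multiple of $\sqrt{\log M}$, so that $h^2\le r$ and the frame is computed in $O(M)$ time. Apply Theorem 3.1 to the $r^2$ instances in groups of $h$. The total number of points is $O(k^2M^2/\kappa)=M^2/2^{\Omega(\sqrt{\log M})}$. ∎

### 3.5. A Consequence for Multiparty Communication

In the number-on-forehead model [7], the $N$ input bits of a Boolean function are divided into $p$ consecutive blocks of nearly equal length. Player $i$ sees all blocks except the $i$-th. In a deterministic protocol the players write bits on a common board. The board determines who writes next and, at the end, the output. The cost is the maximum number of bits written.

The class $\mathrm E^{\mathrm{NP}}$ consists of the functions computable in time $2^{O(N)}$ with an NP oracle.

The argument below follows Williams's method [20] of guessing a compressed proof, which Alman and Chen [3] applied to matrices of low rank. Two published results are needed.

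* **(A)** There is a unary language $\Lambda$ that is decidable in nondeterministic time $2^\nu$ on input $1^\nu$, but not in time $O(2^\nu/\nu)$ [22]. Nondeterministic Turing machines simulate nondeterministic RAMs with polylogarithmic overhead [11]. Hence no nondeterministic RAM decides $\Lambda$ in time $2^{\nu-\nu^{\Omega(1)}}$.
* **(B)** By the PCP of Ben-Sasson and Viola [6], one can compute from $1^\nu$, in polynomial time, a 3-CNF formula $\Phi$ and maps $\chi_1,\dots,\chi_T:\{0,1\}^N\to\{0,1\}^N$, where $N=\nu+O(\log\nu)$. Every output bit of each $\chi_i$ depends on at most one input bit. Moreover, $1^\nu\in\Lambda$ if and only if some $\pi:\{0,1\}^N\to\{0,1\}$ satisfies
$$\Phi\big(\pi(\chi_1(z)),\dots,\pi(\chi_T(z))\big)=1\quad\text{for all }z\in\{0,1\}^N. \tag{6}$$

By adding unused bits, assume that $N=\nu+\lceil C\log\nu\rceil$ for an integer constant $C$. Then $N$ determines $\nu$.

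**Theorem 3.5.** *Let $0<\gamma<1/2$ and let $0<\theta<1/2-\gamma$ be rational. Suppose a deterministic algorithm solves Problem 1.1 on integer inputs in $O(n\,2^{(\log n)^\gamma})$ time. Then there is a function in $\mathrm E^{\mathrm{NP}}$ whose deterministic number-on-forehead complexity with $p=\lceil N^\theta\rceil$ players is $\Omega(N^{1/2-\theta})$ for infinitely many $N$.*

*Proof.* Let $\pi_N$ be the lexicographically first solution of (6) if $N$ corresponds to some $1^\nu\in\Lambda$, and let it be zero otherwise. Its truth table can be found bit by bit with an NP oracle in time $2^{O(N)}$. The family $(\pi_N)$ is thus in $\mathrm E^{\mathrm{NP}}$. Put
$$w=\lfloor N/p\rfloor,\quad k=3p,\quad l=\lfloor w/(2k)\rfloor,\quad q=2^l,\quad d=\lfloor\sqrt l/2\rfloor .$$
Then $l=\Theta(N^{1-2\theta})$ and $d=\Theta(N^{1/2-\theta})$. Suppose that $\pi_N$ has a protocol of cost at most $d/4$ for all large $N$. A fast nondeterministic algorithm for $\Lambda$ is obtained as follows.

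Guess a protocol of cost at most $d/4$. At each node of the protocol tree, this means a player and a table giving the next bit as a function of that player's view. The guess has size $2^{N-w+d/4}N^{O(1)}$, and every guess defines a function $\pi$. Accept if and only if $\pi$ satisfies (6). This decides $\Lambda$, and it remains to test (6) quickly.

Fix a clause of $\Phi$, and fix three complete transcripts, one for each query in the clause, whose outputs falsify it. There are at most $2^{3d/4}N^{O(1)}$ such choices. Condition (6) fails exactly when, for one of these choices, some $z$ produces all three transcripts.

That event is the conjunction of $k=3p$ conditions, one for each query and player. Each condition says that the bits written by that player agree with the transcript. It depends on at most $N-w$ bits of the query, and therefore, by (B), on at most $N-w$ bits of $z$.

Since $kl\le w$, one can choose greedily $k$ disjoint sets of $l$ bits of $z$ such that the $j$-th condition ignores the $j$-th set. Each setting of the remaining bits gives a $k$-simplex instance with range $q$. There are $B=2^{N-kl}\ge2^{N/2}$ instances, and their tables are computed in $2^{N-l}N^{O(1)}$ time.

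Use the frame of Lemma 3.1 with this $d$. It is computed in time $2^{o(N)}$, and for large $N$,
$$kh^2\le k\,2^{l/2+3\sqrt l}\le q,\qquad h\le B .$$
Lemma 3.6 produces integer inputs with $2^{N-d}N^{O(1)}$ points in total and at most $2^N$ points each. The assumed algorithm solves them in time $2^{N-d+N^\gamma}N^{O(1)}$.

Over all clauses and transcripts, the running time is $2^{N-d/4+N^\gamma}N^{O(1)}$. Since $\gamma<1/2-\theta$, this is $2^{\nu-\nu^{\Omega(1)}}$, contrary to (A). ∎

In particular, a deterministic $n(\log n)^{O(1)}$-time algorithm allows $\theta=1/4$.

## 4. Conclusion

Halving lines have served as an upper bound on the work needed for orthogonal $L_1$ approximation. The reduction above shows that they are also a source of hardness. Every point set with many halving lines gives a way to compress an exhaustive search into one line-fitting problem, and the compression factor is the number of halving lines per point. Denser frames would strengthen Theorem 3.3 without any change in its proof.

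The reduction also shows how the orthogonal problem differs from the vertical one. Near a fixed direction, the divisor $\sqrt{a^2+1}$ acts by subtracting a parabola from a convex function. This can cancel the convexity in all windows at once, and the windows then pose independent questions.

From a practical viewpoint, the hard inputs depend on objective values that agree to high, though polynomial, precision. The results concern exact solutions and do not limit approximation within a fixed factor.

Two questions remain. The first is whether a conditional lower bound can match $H(n)$ at the same argument $n$, rather than at a fixed power of $n$. The second is whether any bound above $\Omega(n\log n)$ holds unconditionally in a general model of computation.
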